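# Posterior Sampling in Every Log-linear Model from Logarithmically Many Stored Gumbel Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $K$ observations, the posterior of a log-linear model involves the $K$-th power of the partition function, so small errors in that constant are greatly amplified. We show how to sample the posterior without evaluating the constant, using Gumbel noise stored in a Maximum Inner Product Search index. Each round edits the top entries of one stored noise column and then draws from a log-concave density that is evaluated by search. The resulting chain has the exact posterior as its stationary law, and each round at least halves the KL divergence to it. This holds for every feature map, dimension, number of states, dataset and log-concave prior. From any starting point, $\lceil\log_2(2K/\varepsilon^2)\rceil$ rounds give total variation error $\varepsilon$. Our bound on the spectral gap is sharp. For bounded logits, the chain can instead be run from $O(K\log(K/\varepsilon))$ model samples in any dimension. This is optimal up to the logarithm, whereas the exchange algorithm can need order $K^2$ samples per relaxation time.

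## 1. Introduction

Models defined up to a normalization constant are easy to write down and expensive to fit. Every new parameter value has a new constant, and computing it means summing over all states. Bayesian learning is especially affected, because a sampler visits many parameter values and raises each constant to the power $K$, the size of the dataset. Such posteriors are called doubly intractable.

Mussmann & Ermon (2016) proposed to amortize this cost. They store Gumbel noise next to the feature vectors and use Maximum Inner Product Search (MIPS) to obtain a sample, or an unbiased estimate of the inverse partition function, at any parameter. Their intended applications are learning and Bayesian model averaging. Their guarantees, however, concern a parameter chosen independently of the noise, while a learner chooses its parameters by looking at earlier answers. Mussmann, Levy & Ermon (2017) avoided the dependence by returning to fresh noise, at the cost of retrieving about $\sqrt N$ of the $N$ states. Zharkov et al. (2026) use one stored coordinate and retrieve $k$ states to obtain error $O(k^{-1/2})$ at a fixed query. Plugging an estimate of that accuracy into the posterior calls for $k$ of order $K^2$.

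We show that the dependence on stored noise can be corrected exactly, with retrieval depth $O(K)$. At the current parameter, take the $2K$ highest perturbed scores. Discard a random half, and halve the lead of the others over the next score. Then freeze the edited noise and draw a new parameter from the posterior in which $K\log Z_\theta$ is replaced by the sum of the $K$ highest perturbed scores. This last step may query the same noise adaptively any number of times.

Our main theorem is that after $m$ such rounds, from any starting point,

$$\mathrm{KL}(\text{law of }\theta_m\,\|\,\text{posterior})\le 4K\,2^{-m}.$$

No dimension, condition number, feature norm or class imbalance enters the bound. The same bound holds for conditional models such as multinomial logistic regression and conditional random fields. We know of no earlier auxiliary-variable method for doubly intractable posteriors with a convergence rate that is uniform over all log-linear models.

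The theorem counts rounds, and hence stored noise columns. The work inside a round is an ordinary log-concave sampling problem. It involves no partition function, but its cost does depend on the dimension.

## 2. Background

### 2.1. Log-linear Models

Let $\mathcal X$ be a set of $N$ states with features $\phi:\mathcal X\to\mathbb R^d$, and write

$$P_\theta(x)=e^{\theta\cdot\phi(x)-A(\theta)},\qquad A(\theta)=\log Z_\theta=\log\sum_{x\in\mathcal X}e^{\theta\cdot\phi(x)}.$$

#### 2.1.1. Bayesian Learning

Given observations $x_1,\dots,x_K$ and a log-concave prior density $p_0$, the posterior is

$$\pi(\theta)\propto e^{-R(\theta)-KA(\theta)},\qquad R(\theta)=-\log p_0(\theta)-\theta\cdot\sum_{i=1}^K\phi(x_i).\tag{1}$$

We use only that $R$ is convex and that (1) can be normalized. In particular, $R$ may take the value $+\infty$ and the prior may be improper. Model averaging requires expectations under $\pi$.

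#### 2.1.2. Methods for Doubly Intractable Posteriors

The method of Møller et al. (2006) and the exchange algorithm (Murray et al., 2006) cancel $Z_\theta$ by drawing a fresh synthetic dataset for each proposal. Pseudo-marginal methods (Andrieu & Roberts, 2009) use an unbiased likelihood estimate. Its randomness can be correlated between steps (Deligiannidis et al., 2018), or held fixed and updated in alternation with $\theta$ (Murray & Graham, 2016). Our chain belongs to this last framework. What is new is the choice of estimator, the exact update of its randomness, and the convergence theorem.

Entropy contraction is known for the proximal sampler under strong convexity or a log-Sobolev inequality (Chen et al., 2022). It is also known for Gibbs samplers at a rate governed by a condition number (Ascolani et al., 2024). We need no such quantitative assumption.

### 2.2. Gumbel Columns

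We use the Poisson process form of Gumbel noise (Maddison et al., 2014). A *column* $\mathcal G$ is a Poisson process of points $(x,g)\in\mathcal X\times\mathbb R$, with intensity $e^{-g}dg$ above each state. Its law is denoted $\mathbb P$. The points above $x$ are

$$G_{x,l}=-\log(T_{x,1}+\dots+T_{x,l}),\qquad l\ge1,\tag{2}$$

where the $T_{x,l}$ are independent standard exponentials. The highest point $G_{x,1}$ is a standard Gumbel variable.

The *score* of $(x,g)$ at $\theta$ is $\theta\cdot\phi(x)+g$. Its *time* at $\theta$ is $u=\exp(A(\theta)-\text{score})$.

**Lemma 2.1.** *For fixed $\theta$, the times $u_1<u_2<\cdots$ form a unit-rate Poisson process. The corresponding states are i.i.d. from $P_\theta$ and independent of the times.*

*Proof.* Above state $x$, the change of variables gives $e^{-g}|dg|=P_\theta(x)\,du$. □

### 2.3. Maximum Inner Product Search

**Definition 2.1.** *A MIPS query of depth $k$ returns the $k$ stored vectors whose inner products with the query vector are largest.*

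We treat the search method as a black box with query time $f(N,k)$.

### 2.4. Two Inequalities

The Donsker–Varadhan formula states that

$$\mathrm{KL}(\nu\|\mu)=\sup_F\{\mathbb E_\nu F-\log\mathbb E_\mu e^F\},\tag{3}$$

where $F$ ranges over bounded measurable functions. We also need the Prékopa–Leindler inequality.

**Theorem 2.1** (Prékopa, 1973). *Let $0<\lambda<1$, and let $f_0,f_1,f_2\ge0$ be measurable functions on $\mathbb R^d$. If $f_0(\lambda y+(1-\lambda)z)\ge f_1(y)^\lambda f_2(z)^{1-\lambda}$ for all $y,z$, then*

$$\int f_0\ge\Big(\int f_1\Big)^\lambda\Big(\int f_2\Big)^{1-\lambda}.$$

Our use of it to obtain an entropy inequality follows Bobkov & Ledoux (2000).

## 3. Posterior Sampling in Log-linear Models via MIPS

Fix an integer $t\ge1$. The choice made in the introduction is $t=K$. Put

$$\alpha=\frac Kt,\qquad\beta=1+\alpha,\qquad\lambda=\frac K{K+t}=1-\frac1\beta.$$

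Let $S(\theta)=S(\theta,\mathcal G)$ be the sum of the $t$ highest scores at $\theta$. It is a maximum of affine functions, so it is convex in $\theta$.

**Definition 3.1.** *To* edit *a column at $\theta$, let $h$ be its $(t+K+1)$-th highest score at $\theta$. Delete a uniformly random set of $K$ of the $t+K$ points above $h$. Lower each of the other $t$ points so that its score $\sigma$ becomes $h+(\sigma-h)/\beta$.*

Let $Q_\theta$ be the law of a column drawn from $\mathbb P$ and edited at $\theta$.

**Theorem 3.1.** *There is a constant $c_{t,K}$, independent of $\theta$, such that*

$$\frac{dQ_\theta}{d\mathbb P}(\mathcal G)=c_{t,K}\,e^{KA(\theta)-\alpha S(\theta,\mathcal G)}.\tag{4}$$

*Proof.* Let $\tau=u_{t+1}$, and call $\log(\tau/u_j)$, for $j\le t$, the *leads*. By Lemma 2.1, a column under $\mathbb P$ has the following description:

- $\tau\sim\mathrm{Gamma}(t+1)$.
- The leads, listed in random order, are independent standard exponentials.
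- The times after $\tau$ form a unit-rate Poisson process started at $\tau$.
- The states are i.i.d. from $P_\theta$.

These ingredients are independent. Since $S(\theta)=tA(\theta)-\sum_{j\le t}\log u_j$,

$$e^{KA(\theta)-\alpha S(\theta)}=\prod_{j\le t}u_j^\alpha=\tau^K\prod_{j\le t}e^{-\alpha\log(\tau/u_j)}.$$

This weight has a finite mean that does not depend on $\theta$. Reweighting by it changes exactly two ingredients:

$$\tau\sim\mathrm{Gamma}(t+K+1),\qquad\text{the leads are exponential with rate }\beta.\tag{5}$$

Now consider an edited column. Its $(t+1)$-th time is the original $u_{t+K+1}$. Its leads are $t$ randomly chosen members of a sample of $t+K$ independent standard exponentials, divided by $\beta$. This is also (5), with the other ingredients unchanged. □

For $t=K=1$, the weight $e^{-\alpha S(\theta)}$ is Mussmann & Ermon's estimator of $Z_\theta^{-1}$. Its powers were studied by Balog et al. (2017).

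Multiplying (1) by (4) cancels the partition function:

$$\pi(d\theta)\,Q_\theta(d\mathcal G)\propto e^{-R(\theta)-\alpha S(\theta,\mathcal G)}\,d\theta\,\mathbb P(d\mathcal G).\tag{6}$$

Under (6), the density of $\theta$ given $\mathcal G$ is proportional to $e^{-R-\alpha S}$ and is log-concave. It can be normalized because, for each column, $S-tA$ is a bounded function of $\theta$.

### 3.1. MIPS Formulation

For $m$ independent columns, store the vectors

$$v_x=(\phi(x),G^{(1)}_{x,1},\dots,G^{(m)}_{x,1}).$$

Column $j$ is queried with $(\theta,e_j)$, where $e_j$ is a coordinate vector. This is the index of Mussmann & Ermon (2016), and it can be built before the data arrive.

The $k$ highest points of a column lie above the states returned by a query of depth $k$. We find them with a heap, generating and caching the lower points in (2) as needed.

An edit does not modify the index. We keep a side list of the $t+K$ affected points and their $t$ replacements. To evaluate $S(\theta')$ for the edited column, retrieve the $2t+K$ highest original points at $\theta'$. Remove the affected points, insert the replacements, and add the $t$ highest scores.

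### 3.2. Algorithm

**Algorithm 1** Initialization

> **Input:** features $\phi$, number of rounds $m$
> 1. Draw $m$ standard Gumbel variables for each state.
> 2. Build a MIPS index on the vectors $v_x$.

**Algorithm 2** Posterior Sampling

> **Input:** the index, $R$, $K$, $t$, a starting point $\theta_0$
>
> For $j=1,\dots,m$:
> 1. Edit column $j$ at $\theta_{j-1}$, obtaining $\mathcal G_j$.
> 2. Draw $\theta_j$ from the density proportional to $\exp(-R(\theta)-\alpha S(\theta,\mathcal G_j))$.
>
> **Return:** $\theta_m$

All probabilities below include the randomness of Algorithm 1. The inputs $R$ and $\theta_0$ are chosen independently of it.

Column $j$ is independent of $\theta_{j-1}$, so Algorithm 2 is the two-block Gibbs sampler for (6). Its transition kernel $\mathsf T$ on $\theta$ is reversible with respect to $\pi$. Moreover,

$$\langle F,\mathsf TF\rangle_\pi=\mathbb E\big[\mathbb E[F(\theta)\mid\mathcal G]^2\big].$$

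Thus $\mathsf T$ is positive semidefinite, and its spectral gap is $1-\rho^2$, where $\rho$ is the maximal correlation of $\theta$ and $\mathcal G$ under (6).

### 3.3. Analysis

#### 3.3.1. Convergence

**Theorem 3.2.** *For every posterior of the form (1) with $R$ convex, and every $t\ge1$:*

1. *$\mathrm{KL}(\nu\mathsf T\|\pi)\le\frac K{K+t}\,\mathrm{KL}(\nu\|\pi)$ for every distribution $\nu$.*
2. *The spectral gap of $\mathsf T$ is at least $\frac t{K+t}$.*
3. *For every $\theta_0$ and $m\ge1$,*
$$\mathrm{KL}(\delta_{\theta_0}\mathsf T^m\|\pi)\le\frac{2K^2}t\Big(\frac K{K+t}\Big)^{m-1}.$$

Take $t=K$. By Pinsker's inequality, $m=\lceil\log_2(2K/\varepsilon^2)\rceil$ rounds give total variation error at most $\varepsilon$. At stationarity, autocorrelations at lag $j$ are at most $2^{-j}$. A model average over $n$ consecutive rounds therefore has at most three times the variance of an average over $n$ independent posterior draws.

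The proof rests on the following inequality. It bounds the divergence between edited columns by the convexity gap of $KA$, which is a term of the negative log posterior.

**Lemma 3.1.** *For all $y,z\in\mathbb R^d$, with $w=\lambda y+(1-\lambda)z$,*

$$\mathrm{KL}(Q_y\|Q_w)\le K\big[\lambda A(y)+(1-\lambda)A(z)-A(w)\big].$$

This supplies the hypothesis of the Prékopa–Leindler inequality with no loss. The proofs are in the appendix.

#### 3.3.2. Runtime and Effect of Approximation

**Theorem 3.3.** *Let $t=K$ and $m=\lceil\log_2(2K/\varepsilon^2)\rceil$. Suppose step 2 is carried out to total variation error $\delta$ with at most $L$ evaluations of $S$. Then the output is within $\varepsilon+m\delta$ of $\pi$. The edits and evaluations take total time*

$$O\big(m(L+1)\,[f(N,3K)+K(d+\log K)]\big).$$

*Proof.* Couple the exact and approximate chains until their first disagreement, which has probability at most $\delta$ per round. Each edit or evaluation uses one query of depth at most $3K$, together with $O(K)$ inner products and heap operations. □

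Step 2 can use any log-concave sampler, such as the polynomial-time methods of Lovász & Vempala (2006).

We assume exact retrieval for the edit. In step 2, replacing $S$ by a function between $S-tc$ and $S$ multiplies the unnormalized density by a factor in $[1,e^{Kc}]$. This changes the target of that step by at most $Kc$ in total variation.

#### 3.3.3. Optimality

**Theorem 3.4.** *For every $\alpha_0>0$, there are two-state examples with $K,t\to\infty$ and $K/t\to\alpha_0$ whose spectral gaps converge to $1/(1+\alpha_0)$.*

So part 2 of Theorem 3.2 is sharp.

With $t=K$, the number of columns times the retrieval depth is $O(K\log(K/\varepsilon))$. No black-box algorithm can improve this by more than the logarithm. Such an algorithm knows $N$, $K$ and $R$, but learns about $\phi$ only through one of two oracles:

- The *column oracle* returns $(\phi(x),g)$ for the $k$ highest points of one of $m$ columns, at a chosen $\theta$.
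- The *sampling oracle* returns $\phi(x)$ for a fresh $x\sim P_\theta$, at a chosen $\theta$.

**Theorem 3.5.** *Suppose a black-box algorithm always samples within total variation $0.1$ of the posterior. With the column oracle, it needs $mk=\Omega(K)$, however many queries it makes. With the sampling oracle, it needs $\Omega(K)$ calls. Both bounds hold already for $\phi\in\{0,1\}$ and a uniform prior on $[-1,1]$.*

## 4. Results in Other Settings

### 4.1. Model Samples in Place of an Index

The usual assumption for doubly intractable problems is access to the sampling oracle. Say that the model has *range $B$* if

$$(\theta-\theta')\cdot(\phi(x)-\phi(x'))\le B$$

for all states $x,x'$ and all $\theta,\theta'$ in the support of the prior.

**Theorem 4.1.** *For a model of known range $B$, the posterior can be sampled to total variation error $\varepsilon$ using an expected*

$$e^B(2K+1)\lceil\log_2(2K/\varepsilon^2)\rceil$$

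*model samples, in any dimension.*

*Proof.* Take $t=K$ and start in the support of the prior. At the current $\theta$, generate unit-rate Poisson times $u_j$ and states $X_j\sim P_\theta$. Set $g_j=-\log u_j-\theta\cdot\phi(X_j)$. By Lemma 2.1, this is a column shifted by the constant $-A(\theta)$. A common shift commutes with the edit and does not change the density in step 2.

Let $\tau=u_{2K+1}$. A point with $u_j>e^B\tau$ trails each of the $t$ lowered points by more than $B$ at $\theta$. It therefore trails them at every admissible $\theta'$, and need not be generated. The expected number of remaining points is

$$2K+1+(e^B-1)\mathbb E\tau=e^B(2K+1).$$

Apply Theorem 3.2. □

For fixed $B\ge2$, this matches Theorem 3.5 up to the logarithm. The exchange algorithm, which uses $K$ samples per step, cannot achieve this with any proposal.

**Theorem 4.2.** *For every even $K$ and every $d\le K$, there is a posterior of range $4$ on which the exchange algorithm has spectral gap $O(1/d)$ for every proposal density.*

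At $d=K$, one relaxation time costs the exchange algorithm $\Omega(K^2)$ model samples. It costs Algorithm 2 only $O(K)$.

### 4.2. Conditional Models

In softmax regression and conditional random fields, observation $i$ has its own feature map and log partition function $A_i$. The posterior is proportional to $\exp(-R-\sum_{i\le K}A_i)$.

In each round, give every observation an independent column and edit it using Definition 3.1 with $t=K=1$. Then draw $\theta$ from the density proportional to $\exp(-R-\sum_iS_i)$. Each $S_i$ is now a single perturbed maximum.

**Theorem 4.3.** *For convex $R$, this chain at least halves the KL divergence to the posterior in each round. From every starting point, the divergence after $m\ge1$ rounds is at most $4K2^{-m}$.*

By comparison, the spectral gaps of the standard augmentation samplers for binary regression can tend to zero as imbalanced datasets grow (Johndrow et al., 2019). Those samplers do have a cheaper, Gaussian parameter step.

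### 4.3. Nonlinear Logits and General Priors

Replace $\theta\cdot\phi(x)$ by any continuously differentiable $a_\theta(x)$, and let $R$ be arbitrary. Theorem 3.1 and the joint law (6) are unchanged, although step 2 need no longer be log-concave. Assume that the Fisher information $I(\theta)=\mathrm{Cov}_{P_\theta}(\nabla a_\theta)$ is invertible.

**Theorem 4.4.** *Suppose that every bounded, differentiable, locally Lipschitz $F$ satisfies*

$$\mathrm{Var}_\pi F\le C\,\mathbb E_\pi\big[\nabla F^\top(KI)^{-1}\nabla F\big].$$

*Then the spectral gap of Algorithm 2 is at least $t/(t+CK)$.*

The chain therefore inherits the Poincaré constant of the posterior in the Fisher metric, with no extra factor of the dimension.

## 5. Conclusion

Stored Gumbel noise is enough for Bayesian learning to arbitrary accuracy. A small edit accounts exactly for the dependence between noise and parameter, and the resulting chain converges at a rate that is uniform over all log-linear models with log-concave priors.

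Three questions remain. Can the logarithm in $K$ be removed by a different algorithm? Can the edit tolerate coarse approximate search? And can the piecewise linear form of $S$ make step 2 faster than general log-concave sampling? We have not evaluated the method empirically.

## 6. Appendix

### 6.1. Proof of Lemma 3.1

Put $v=z-y$, so that $w=y+v/\beta$. We will show that

$$\beta\,\mathbb E_{Q_y}[S(w)-S(y)]\le t\,[A(z)-A(y)].\tag{7}$$

The lemma follows, because (4) and (7) give

$$\begin{aligned}\mathrm{KL}(Q_y\|Q_w)&=K[A(y)-A(w)]+\alpha\,\mathbb E_{Q_y}[S(w)-S(y)]\\&\le K[A(y)-A(w)]+K(1-\lambda)[A(z)-A(y)].\end{aligned}$$

**Rescaling.** Consider two experiments indexed by $b\in\{1,\beta\}$. The column has law $\mathbb P$ when $b=1$ and law $Q_y$ when $b=\beta$. Let $h$ be its $(t+1)$-th highest score at $y$, and let $\tau$ be the corresponding time. Assign each point the *value*

$$b\,(\text{score at }y-h)+v\cdot\phi(x)=b\,(\text{score at }(y+v/b)-h).$$

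Let $\Sigma_b$ be the sum of the $t$ highest values, so that $\Sigma_b=b(S(y+v/b)-th)$.

By the proof of Theorem 3.1, in both experiments $b(S(y)-th)$ is a sum of $t$ standard exponentials. Hence

$$b\,\mathbb E[S(y+v/b)-S(y)]=\mathbb E\Sigma_b-t.$$

For $b=1$, the left side equals $t[A(z)-A(y)]$ by Lemma 2.1. So (7) is equivalent to $\mathbb E\Sigma_\beta\le\mathbb E\Sigma_1$.

**Counting points above a level.** Fix $s\in\mathbb R$, and let $n_b(s)$ be the number of points with value above $s$.

Consider first the $t+1$ earliest points at $y$. Their rescaled leads are $t$ standard exponentials and one zero, and their states are i.i.d. from $P_y$. Their values therefore have the same joint law in both experiments. These values are independent of $\tau$ and of all later points.

A later point, with state $x$ and time $u>\tau$, has value $v\cdot\phi(x)-b\log(u/\tau)$. Given $\tau$, the number of such points with value above $s$ is Poisson with mean $\tau(M_b-1)$, where

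$$M_b=\mathbb E_{x\sim P_y}\exp\big((v\cdot\phi(x)-s)_+/b\big)\ge1.$$

Also $\tau\sim\mathrm{Gamma}(r_b)$, with $r_1=t+1$ and $r_\beta=\beta t+1\le\beta r_1$. Writing $q_b=1-1/M_b$, the probability generating function of this number is

$$\big(M_b-(M_b-1)\zeta\big)^{-r_b}=\exp\Big(r_b\sum_{l\ge1}\frac{q_b^{\,l}}l(\zeta^l-1)\Big).$$

It is thus a sum of a $\mathrm{Poisson}(r_b\log M_b)$ number of independent jumps. Each jump equals $l\ge1$ with probability proportional to $q_b^{\,l}/l$. If $M_b=1$, there are no jumps.

**Comparison.** Jensen's inequality gives $M_\beta^{\,\beta}\le M_1$. Therefore

$$r_\beta\log M_\beta\le r_1\log M_1,\qquad q_\beta\le q_1.$$

Experiment $\beta$ has stochastically fewer jumps. Its jumps are also stochastically smaller, since the ratio of the two jump distributions is proportional to $(q_\beta/q_1)^l$ and is nonincreasing. (This is a known ordering of negative binomial laws; see Klenke & Mattner, 2010.)

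It follows that $n_\beta(s)$ is stochastically at most $n_1(s)$ for every $s$. The $j$-th highest value exceeds $s$ exactly when $n_b(s)\ge j$. Hence each of the $t$ highest values is stochastically smaller in experiment $\beta$.

These values are bounded below by $\min_xv\cdot\phi(x)$, and they are integrable in experiment $1$. Summing their expectations gives $\mathbb E\Sigma_\beta\le\mathbb E\Sigma_1$. □

### 6.2. Proofs of Theorems 3.2 and 4.3

Write $\nu Q=\int Q_\theta\,\nu(d\theta)$ and $V=-\log\pi$.

**Theorem 3.2, part 1.** Let $F$ be a bounded measurable function of the column. Define

$$\psi(\theta)=\mathbb E_{Q_\theta}F,\qquad\chi(\theta)=\log\mathbb E_{Q_\theta}e^F.$$

Take $y,z$ with $\pi(y),\pi(z)>0$, and let $w=\lambda y+(1-\lambda)z$. By (3), Lemma 3.1 and the convexity of $R$,

$$\psi(y)-\chi(w)\le\mathrm{KL}(Q_y\|Q_w)\le\lambda V(y)+(1-\lambda)V(z)-V(w).\tag{8}$$

Equivalently,

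$$e^{\chi(w)}\pi(w)\ge\big(e^{\psi(y)/\lambda}\pi(y)\big)^\lambda\,\pi(z)^{1-\lambda}.$$

This also holds when $\pi(y)\pi(z)=0$. Theorem 2.1 gives

$$\log\mathbb E_{\pi Q}e^F=\log\mathbb E_\pi e^\chi\ge\lambda\log\mathbb E_\pi e^{\psi/\lambda}.$$

Applying (3) to the bounded function $\psi/\lambda$, we obtain

$$\mathbb E_{\nu Q}F-\log\mathbb E_{\pi Q}e^F\le\lambda\Big(\mathbb E_\nu[\psi/\lambda]-\log\mathbb E_\pi e^{\psi/\lambda}\Big)\le\lambda\,\mathrm{KL}(\nu\|\pi).$$

Take the supremum over $F$. Step 2 of the algorithm maps $\nu Q$ to $\nu\mathsf T$ and $\pi Q$ to $\pi$, so data processing yields

$$\mathrm{KL}(\nu\mathsf T\|\pi)\le\mathrm{KL}(\nu Q\|\pi Q)\le\lambda\,\mathrm{KL}(\nu\|\pi).\tag{9}$$

**Part 2.** Let $F(\theta)$ be bounded with mean zero, and take $\nu=(1+\eta F)\pi$ for small $\eta$. Then $\nu Q$ has density $1+\eta\,\mathbb E[F\mid\mathcal G]$ with respect to $\pi Q$. Expanding the second inequality in (9) to order $\eta^2$ gives

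$$\langle F,\mathsf TF\rangle_\pi=\mathbb E\big[\mathbb E[F\mid\mathcal G]^2\big]\le\lambda\,\mathbb E_\pi F^2.$$

Bounded functions are dense in $L^2(\pi)$, so the gap is at least $1-\lambda$.

**Part 3.** Let $\widetilde S=S-tA$. For arbitrary $y,w$, equation (4) gives

$$\mathrm{KL}(Q_y\|Q_w)=\alpha\,\mathbb E_{Q_y}[\widetilde S(w)-\widetilde S(y)].$$

An edit only deletes or lowers points. Together with Lemma 2.1, this gives

$$\mathbb E_{Q_y}\widetilde S(w)\le\mathbb E_{\mathbb P}\widetilde S(w)=\mathbb E_{\mathbb P}\widetilde S(y).$$

Now $\widetilde S(y)$ is the sum of the leads minus $t\log\tau$. Raising the shape of a Gamma variable from $j$ to $j+1$ raises its expected logarithm by $1/j$. By (5),

$$\mathrm{KL}(Q_y\|Q_w)\le\alpha t\Big(1-\frac1\beta+\sum_{j=t+1}^{t+K}\frac1j\Big)\le\frac{2K^2}t.\tag{10}$$

Data processing and convexity of the divergence give

$$\mathrm{KL}(\delta_{\theta_0}\mathsf T\|\pi)\le\mathrm{KL}(Q_{\theta_0}\|\pi Q)\le\int\mathrm{KL}(Q_{\theta_0}\|Q_w)\,\pi(dw)\le\frac{2K^2}t.$$

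Apply part 1 to the remaining $m-1$ rounds. □

**Theorem 4.3.** Given $\theta$, the edited columns are independent. Let $Q_\theta$ now denote their product law. By Theorem 3.1, its density is proportional to $\exp(\sum_i(A_i-S_i))$, so the chain is again a Gibbs sampler with the correct marginal.

Divergences add over independent columns. Summing Lemma 3.1 over the observations gives (8) with $\lambda=1/2$. Summing (10) gives the bound $2K$. The proofs of parts 1 and 3 now apply unchanged. □

### 6.3. Proofs of Theorems 3.4 and 3.5

**Theorem 3.4.** Take two states with features $0$ and $1$, a flat prior, and $K/2$ observations of each state. Under the posterior, $p=P_\theta(1)$ has law $\mathrm{Beta}(K/2,K/2)$. Hence $\sqrt K(2p-1)$ converges in law to a standard normal variable $\xi$.

Let $c=(t+K)/2+K^{3/4}$. Among the points of the edited column with $e^{-g}\le c$, let $D$ be the number above state $1$ minus the number above state $0$. This is a function of the column alone.

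Recall that $e^{-g}=uP_\theta(x)$, and that $\tau=t+K+O_P(\sqrt K)$ by (5). With probability tending to one, $\max(p,1-p)\tau\le c$. On this event, $D$ has two parts:

- The first $t+1$ points contribute a sum of independent signs with mean $2p-1$.
- The later points contribute a difference of Poisson variables with means $c-p\tau$ and $c-(1-p)\tau$.

The Poisson means are $O_P(K^{3/4})$, so their fluctuations are $o_P(\sqrt K)$. Therefore

$$D=(2p-1)(t+1-\tau)+\sqrt t\,\xi'_K+o_P(\sqrt K),$$

where $\xi'_K$ converges, jointly with $\sqrt K(2p-1)$, to an independent standard normal $\xi'$. It follows that

$$\big(\sqrt K(2p-1),\,D/\sqrt K\big)\Rightarrow\big(\xi,\,-\xi+\xi'/\sqrt{\alpha_0}\big).$$

The squared correlation of the limit is $\alpha_0/(1+\alpha_0)$. Using bounded continuous truncations of the two coordinates as test functions gives $\liminf\rho^2\ge\alpha_0/(1+\alpha_0)$. Theorem 3.2 supplies the matching upper bound. □

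**Theorem 3.5.** Let a fraction $p$ of the states have feature $1$, and put $b=\log(p/(1-p))$. Let half of the observations have feature $1$. The posterior on $[-1,1]$ is proportional to

$$\cosh((\theta+b)/2)^{-K}.$$

For $|b|\le1/2$, its mode is $-b$, and its negative logarithm has second derivative $\Omega(K)$. So, for an absolute constant $C$, it places mass at least $0.9$ within $C/\sqrt K$ of $-b$.

For large $K$ and $N$, compare $b=0$ with some $b\in[3C/\sqrt K,4C/\sqrt K]$. The two posteriors are at total variation distance at least $0.8$, so the two output laws are at distance at least $0.6$. By Pinsker's inequality, the information available to the algorithm has divergence $\Omega(1)$ between the two cases.

A call to the sampling oracle returns a Bernoulli variable with logit $\theta$ or $\theta+b$, which contributes divergence at most $b^2/8$. By the chain rule, $\Omega(K)$ calls are needed.

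Every answer of the column oracle is determined by the $k$ highest points with each feature value in each column. The successive gaps in $e^{-g}$ between these points are $2mk$ independent exponentials, with rates $Np$ or $N(1-p)$. Each rate changes by a factor $1+O(b)$ between the two cases. The total divergence is $O(mkb^2)$, so $mk=\Omega(K)$. □

### 6.4. Proofs of Theorems 4.2 and 4.4

**Theorem 4.2.** Use $2d$ states with features $\pm e_i$, the uniform prior on $[-1,1]^d$, and data whose features sum to zero. The range is $4$, and

$$\pi(\theta)\propto\Big(\sum_i\cosh\theta_i\Big)^{-K}.$$

Given the other coordinates, the log density of $\theta_i$ is at most $K\theta_i^2/d$ below its maximum. Since $d\le K$, this conditional density is bounded by $O(\sqrt{K/d})$. Hence

$$\sum_i\mathrm{Var}_\pi\theta_i=\Omega(d^2/K).$$

Let $\Delta=\theta'-\theta$. All state probabilities are $\Theta(1/d)$, and the log probability ratios at $e_i$ and $-e_i$ differ by $2\Delta_i$. The squared Hellinger distance is therefore $\Omega(\|\Delta\|^2/d)$. That is, for an absolute constant $c>0$,

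$$\gamma(\theta,\theta'):=\sum_x\sqrt{P_\theta(x)P_{\theta'}(x)}\le e^{-c\|\Delta\|^2/d}.$$

The exchange algorithm proposes $\theta'\sim q(\cdot\mid\theta)$ and draws $X_1,\dots,X_K\sim P_{\theta'}$. It accepts with probability

$$\min\Big\{1,\ r\prod_{j\le K}\frac{P_\theta(X_j)}{P_{\theta'}(X_j)}\Big\},\qquad r=\frac{\pi(\theta')q(\theta\mid\theta')}{\pi(\theta)q(\theta'\mid\theta)}.$$

Since $\min(1,a)\le\sqrt a$, the mean acceptance probability is at most $\sqrt r\,\gamma^K$. The expected squared jump at stationarity is thus at most

$$\iint\sqrt{\pi(\theta)q(\theta'\mid\theta)\,\pi(\theta')q(\theta\mid\theta')}\;\|\Delta\|^2e^{-cK\|\Delta\|^2/d}\,d\theta\,d\theta'=O(d/K).$$

Here the square root integrates to at most one by Cauchy–Schwarz. Testing the spectral gap on the coordinate functions bounds it by $O(d/K)/\Omega(d^2/K)=O(1/d)$. □

**Theorem 4.4.** Let $F$ be a bounded function of the column, and let $\psi(\theta)=\mathbb E_{Q_\theta}F$. The logarithm of (4) is locally Lipschitz in $\theta$, uniformly over columns. At each fixed $\theta$ it is almost surely differentiable, with gradient

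$$U=-\alpha\sum_{j\le t}\big(\nabla a_\theta(X_j)-\nabla A(\theta)\big),$$

where the $X_j$ are the states of the $t$ highest points. Under $Q_\theta$, these states are i.i.d. from $P_\theta$. So $U$ has mean zero and covariance $\alpha KI(\theta)$.

Dominated convergence shows that $\psi$ is locally Lipschitz and differentiable, with $\nabla\psi=\mathrm{Cov}_{Q_\theta}(F,U)$. By Cauchy–Schwarz,

$$\nabla\psi^\top(KI)^{-1}\nabla\psi\le\alpha\,\mathrm{Var}_{Q_\theta}F.$$

The hypothesis and the law of total variance give

$$\mathrm{Var}_\pi\psi\le C\alpha\,\big(\mathrm{Var}_{\pi Q}F-\mathrm{Var}_\pi\psi\big).$$

Hence $\rho^2\le C\alpha/(1+C\alpha)$, and the gap is at least $t/(t+CK)$. □
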